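\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for anchored forward-reflected-backward splitting]{A Short Proof of Strong Convergence of Anchored Forward-Reflected-Backward Splitting Methods for Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Forward-reflected-backward method; Halpern's iteration; inertial method; viscosity iteration; monotone inclusion; strong convergence}

\begin{abstract}
Izuchukwu, Reich, Shehu and Taiwo proved that an anchored forward-reflected-backward method with self-adaptive step sizes converges strongly to the solution nearest to the anchor. We give a short, self-contained proof of this theorem under the original hypotheses. It rests on one inequality, obtained by evaluating an affine function at three points. Neither a preliminary bound on the iterates nor a subsequence lemma for real sequences is needed. The inertial and viscosity variants satisfy an inequality of the same form, and we obtain their strong convergence for wider ranges of the parameters.
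\end{abstract}

\maketitle

\section{Introduction}\label{Se1}

\noindent Let $S:\mathcal H\to2^{\mathcal H}$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and let $T:\mathcal H\to\mathcal H$ be monotone and $\mathsf L$-Lipschitz continuous. This paper concerns the problem
\begin{equation}\label{MIP}
\text{find } p\in\mathcal H \text{ such that } 0\in(S+T)p.
\end{equation}

The forward-backward method \cite{LM} may fail under these assumptions. Tseng's forward-backward-forward method \cite{Tseng} converges weakly, at the price of two evaluations of $T$ per step. The forward-reflected-backward method of Malitsky and Tam \cite{MT},
\begin{equation}\label{FRB}
w_{n+1}=(I_{\mathcal H}+\bar\delta S)^{-1}(w_n-2\bar\delta Tw_n+\bar\delta Tw_{n-1}),\qquad 0<\bar\delta<\tfrac1{2\mathsf L},
\end{equation}
converges weakly with only one.

Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} added to \eqref{FRB} a self-adaptive step size and an anchor $\hat v$ in the sense of Halpern \cite{Hal}. Their main theorem \cite[Theorem 3.5]{IRST} states that the iterates converge in norm to the solution nearest to $\hat v$ whenever the anchoring coefficients satisfy $\sigma_n\to0$ and $\sum\sigma_n=\infty$. (We use the numbering of the arXiv versions throughout.)

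The proof in \cite[(3.3)--(3.24)]{IRST} has two rounds. In the first, an energy containing a cross term is estimated and shown to be nonnegative, and an imported lemma gives boundedness of the iterates. In the second, this bound is used to derive a different estimate, to which a subsequence lemma of Saejung and Yotkaew \cite{SY} is applied. The later analysis of a two-step inertial version by Tran \cite{Tran} follows the same plan. Chen \cite{Chen} analyzes related anchored methods through Tikhonov regularization, but obtains residual rates for $S=0$ and particular coefficients, which do not cover this theorem. We know of no earlier proof of the full theorem that is shorter than the original.

\medskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We prove \cite[Theorem 3.5]{IRST} in one round, without invoking any lemma of that paper. In terms of the corrected iterate $z_n=w_n-\delta_{n-1}(Tw_n-Tw_{n-1})$, the anchoring step is a convex combination of $\hat v$ and $z_n$. Monotonicity then gives a recursion for a sum of two squares in a few lines.
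\item We keep the term $-\sigma_n\|\hat v-w_{n+1}\|^2$, which occurs in \cite[(3.10)]{IRST} and is discarded in \cite[(3.11)]{IRST}. Because of this term, a step at which the energy fails to contract produces an approximate solution that is closer to $\hat v$, by a fixed margin, than every solution. There can be only finitely many such steps. This observation replaces the boundedness lemma, the second estimate and the subsequence lemma.
\item We deduce the other four convergence theorems of \cite{IRST} in the same way, with weaker restrictions on the inertial parameter and the contraction constant.
\end{itemize}

Several ingredients are known. For unanchored methods, the corrected iterate and its distance to a solution are used by Morin, Banert and Giselsson \cite[Lemma 3.1]{MBG}, whose computation is the closest to our Lemma \ref{lem1}. A related sum of squares appears in \cite[Lemma 3.4]{TN}. Dividing a dissipation term by $\sigma_n$, as we do in \eqref{bad}, is a device we recall from the literature on self-adaptive Halpern-type methods, and we do not claim it. The last lines of our proof are the simplest case of Xu's lemma \cite[Lemma 2.5]{Xu}.

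\medskip
\noindent\textbf{Organization.} Section \ref{Se2} fixes the notation and proves a standard property of the solution set. The main theorem is proved in Section \ref{Se3}. Section \ref{Se4}, which is not needed for that proof, treats the inertial and viscosity variants. Section \ref{Se5} concludes.

\section{Preliminaries}\label{Se2}

\noindent An operator $A:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle b-b',a-a'\rangle\ge0$ for all pairs $(a,b)$ and $(a',b')$ in its graph $\mathcal G(A)$. It is maximal monotone if, in addition, it has no proper monotone extension. We use two textbook facts \cite{BC}.

First, if $S$ is maximal monotone and $\delta>0$, then $J^S_\delta:=(I_{\mathcal H}+\delta S)^{-1}$ is single-valued, everywhere defined and nonexpansive. Second, a nonempty closed convex set $C$ contains a unique point $P_Cv$ nearest to a given $v$. It is the only $p\in C$ such that $\langle v-p,x-p\rangle\le0$ for all $x\in C$.

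From now on we write
\[
A:=S+T,\qquad Z:=A^{-1}(0).
\]
The next lemma is classical. We include a proof so as not to rely on the maximality of $A$.

\begin{lemma}\label{closed}
Let $S$ be maximal monotone, and let $T$ be monotone and $\mathsf L$-Lipschitz continuous. Then $Z$ is closed and convex. Moreover, if $y_k\in Ax_k$, $x_k\rightharpoonup x$ and $y_k\to0$, then $x\in Z$.
\end{lemma}

\begin{proof}
We claim that $x\in Z$ if and only if $\langle b,a-x\rangle\ge0$ for all $(a,b)\in\mathcal G(A)$. Necessity follows from monotonicity. For sufficiency, take $0<\lambda<1/\mathsf L$ and let $a$ be the fixed point of the contraction $a\mapsto J^S_\lambda(x-\lambda Ta)$. Then $b:=(x-a)/\lambda\in Aa$, and the inequality forces $a=x$ and $b=0$.

The claim exhibits $Z$ as an intersection of closed convex sets. It also gives the last assertion, on letting $k\to\infty$ in $\langle b-y_k,a-x_k\rangle\ge0$.
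\end{proof}

\section{Anchored Forward-Reflected-Backward Splitting Method}\label{Se3}

\begin{ass}\label{AS1}
The operator $S$ is maximal monotone, the operator $T$ is monotone and $\mathsf L$-Lipschitz continuous for some $\mathsf L>0$, and $Z\ne\emptyset$.
\end{ass}

\begin{alg}[{\cite[Algorithm 3.2]{IRST}}]\label{AL1}
Fix $\delta_0,\delta_1>0$, $\bar r\in(0,\frac12)$, a sequence $\{\sigma_n\}\subset(0,1)$, a summable sequence $\{c_n\}\subset[0,\infty)$ and points $\hat v,w_0,w_1\in\mathcal H$. For $n\ge1$, compute
\begin{align}
w_{n+1}&=J^S_{\delta_n}\big(\sigma_n\hat v+(1-\sigma_n)w_n-\delta_nTw_n-\delta_{n-1}(1-\sigma_n)(Tw_n-Tw_{n-1})\big),\label{iter}\\
\delta_{n+1}&=\min\Big\{\frac{\bar r\|w_{n+1}-w_n\|}{\|Tw_{n+1}-Tw_n\|},\ \delta_n+c_n\Big\},\label{step}
\end{align}
where the quotient is read as $+\infty$ if $Tw_{n+1}=Tw_n$.
\end{alg}

\noindent The requirement in \cite{IRST} that $\bar r\in(\bar\beta,\frac12-\bar\beta)$ for some $\bar\beta\in(0,\frac14)$ is equivalent to $\bar r\in(0,\frac12)$. We put
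\[
e_n:=\delta_{n-1}(Tw_n-Tw_{n-1}),\qquad z_n:=w_n-e_n.
\]

\begin{remark}\label{VSS}
By \eqref{step} and induction, $\delta_n\ge\min\{\delta_1,\bar r/\mathsf L\}$ for $n\ge1$. Also, $\delta_n+\sum_{k\ge n}c_k$ is nonincreasing. Hence $\{\delta_n\}$ has a positive limit, and $\delta_n/\delta_{n+1}\to1$. Since $\|e_{n+1}\|\le\bar r(\delta_n/\delta_{n+1})\|w_{n+1}-w_n\|$, for any fixed $q\in(\bar r,\frac12)$ we have
\begin{equation}\label{q}
\inf_n\delta_n>0\qquad\text{and}\qquad\|e_{n+1}\|\le q\|w_{n+1}-w_n\|\ \text{ for all large }n.
\end{equation}
\end{remark}

By the definition of the resolvent, \eqref{iter} says that $\sigma_n\hat v+(1-\sigma_n)z_n-\delta_nTw_n-w_{n+1}$ belongs to $\delta_nSw_{n+1}$. Adding $\delta_nTw_{n+1}$, we get
\begin{equation}\label{incl}
a_n:=\sigma_n\hat v+(1-\sigma_n)z_n-z_{n+1}\in\delta_nAw_{n+1}.
\end{equation}

\begin{lemma}\label{lem1}
Suppose that Assumption \ref{AS1} holds and that $\sigma_n\to0$. Given $p\in Z$, set
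\[
t_n:=\|z_n-p\|^2+\|e_n\|^2,\qquad D_n:=\|z_n-w_{n+1}\|^2+\|e_n\|^2.
\]
Then there is $\gamma>0$ such that, for all large $n$,
\begin{equation}\label{key}
t_{n+1}\le(1-\sigma_n)t_n+\sigma_n\big(\|\hat v-p\|^2-\|\hat v-w_{n+1}\|^2\big)-\gamma D_n.
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi(x):=\|x-p\|^2-\|x-w_{n+1}\|^2$ is affine, with gradient $2(w_{n+1}-p)$. By \eqref{incl} and the monotonicity of $A$, we have $\langle a_n,w_{n+1}-p\rangle\ge0$, that is,
\[
\phi(z_{n+1})\le(1-\sigma_n)\phi(z_n)+\sigma_n\phi(\hat v).
\]
Here $\phi(z_n)=t_n-D_n$ and $\phi(z_{n+1})=t_{n+1}-2\|e_{n+1}\|^2$. For large $n$, \eqref{q} gives
\begin{equation}\label{err}
2\|e_{n+1}\|^2\le2q^2\|(z_n-w_{n+1})+e_n\|^2\le4q^2D_n.
\end{equation}
Thus $t_{n+1}\le(1-\sigma_n)t_n+\sigma_n\phi(\hat v)-(1-4q^2-\sigma_n)D_n$, and any $\gamma\in(0,1-4q^2)$ will do.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.5]{IRST}}]\label{THM1}
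Suppose that Assumption \ref{AS1} holds, $\sigma_n\to0$ and $\sum_{n=1}^\infty\sigma_n=\infty$. Then the sequence $\{w_n\}$ of Algorithm \ref{AL1} converges strongly to $P_Z\hat v$.
\end{theorem}

\begin{proof}
Take $p=P_Z\hat v$ and fix $\varepsilon>0$. We claim that
\begin{equation}\label{good}
t_{n+1}-\varepsilon\le(1-\sigma_n)(t_n-\varepsilon)\quad\text{for all large }n.
\end{equation}
Otherwise, by \eqref{key}, infinitely many $n$ satisfy
\begin{equation}\label{bad}
\|\hat v-w_{n+1}\|^2+\gamma D_n/\sigma_n<\|\hat v-p\|^2-\varepsilon.
\end{equation}
Along these indices, $w_{n+1}$ is bounded and $D_n\to0$. Hence, by \eqref{err},
\[
a_n=\sigma_n(\hat v-w_{n+1})+(1-\sigma_n)(z_n-w_{n+1})+e_{n+1}\to0
\]
along them. Let $x$ be the weak limit of a subsequence of these $w_{n+1}$. Since $a_n/\delta_n\in Aw_{n+1}$ and $\inf\delta_n>0$, Lemma \ref{closed} gives $x\in Z$. But closed balls are weakly closed, so \eqref{bad} gives $\|\hat v-x\|^2\le\|\hat v-p\|^2-\varepsilon$. This contradicts the choice of $p$ and proves \eqref{good}.

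Iterating \eqref{good} from a large index $N$ and using $\sum\sigma_n=\infty$, we obtain
\[
t_{n+1}-\varepsilon\le(t_N-\varepsilon)\prod_{k=N}^n(1-\sigma_k)\to0.
\]
As $\varepsilon$ is arbitrary, $t_n\to0$. Therefore $w_n=z_n+e_n\to p$.
\end{proof}

\begin{remark}
The rule \eqref{step} entered only through \eqref{q}, with some $q<\frac12$. The proof therefore applies to any step sizes with $0<\inf\delta_n\le\sup\delta_n<\frac1{2\mathsf L}$. This includes the constant step size of \cite[Algorithm 3.6]{IRST}.
\end{remark}

\section{Inertial and Viscosity-type Forward-Reflected-Backward Splitting Methods}\label{Se4}

\noindent We now add inertia and, following Moudafi \cite{Mou}, replace the anchor by a contraction. The next scheme contains Algorithms 4.1, 4.5, 5.1 and 5.4 of \cite{IRST}. For the first two, take $U\equiv\hat v$ and $\kappa=0$.

\begin{alg}\label{AL2}
Let $U:\mathcal H\to\mathcal H$ be a contraction with constant $\kappa\in[0,1)$. Choose $\delta_0,\delta_1,\bar r,\{\sigma_n\},\{c_n\},w_0,w_1$ as in Algorithm \ref{AL1}, and let $0\le\vartheta_n\le\vartheta_{n+1}\le\vartheta$, where $2\bar r+3\vartheta<1$. With the step sizes \eqref{step}, compute
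\begin{align*}
w_{n+1}=J^S_{\delta_n}\big(&\sigma_nUw_n+(1-\sigma_n)(w_n+\vartheta_n(w_n-w_{n-1}))-\delta_nTw_n\\
&-\delta_{n-1}(1-\sigma_n(1-2\kappa))(Tw_n-Tw_{n-1})\big),\qquad n\ge1.
\end{align*}
\end{alg}

Suppose that Assumption \ref{AS1} holds. Let $p$ be the unique fixed point of the contraction $P_ZU$, and put
\[
\mu:=(1-\kappa)/4,\qquad v:=p+(Up-p)/\mu.
\]
The characterization of the projection gives $p=P_Zv$, and $v$ will play the role of the anchor.

Define $e_n$ as before. Remark \ref{VSS} still applies, and we choose $q>\bar r$ so that $\gamma:=(1-2q-3\vartheta)/2>0$. Write
\begin{gather*}
u_n:=w_n-p,\qquad d_n:=w_n-w_{n-1},\qquad\Delta_n:=\|d_n\|^2+\|d_{n+1}\|^2,\\
s_n:=\|u_n\|^2-\vartheta_n\|u_{n-1}\|^2-2\langle e_n,u_n\rangle+\tfrac{1+\vartheta}2\|d_n\|^2.
\end{gather*}
Apart from the weight of its last term, $s_n$ is the energy of \cite[Section 4]{IRST}, which builds on \cite{MT}.

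\begin{lemma}\label{lem2}
Suppose that Assumption \ref{AS1} holds and that $\sigma_n\to0$. Then, for all large $n$, we have $s_n\ge\gamma\|u_n\|^2$ and
\begin{equation}\label{key2}
s_{n+1}\le(1-\mu\sigma_n)s_n+\mu\sigma_n\big(\|v-p\|^2-\|v-w_{n+1}\|^2\big)-\tfrac\gamma2\Delta_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ be so large that $\|e_n\|\le q\|d_n\|$. Then $2|\langle e_n,u_n\rangle|\le q(\|u_n\|^2+\|d_n\|^2)$. Using also $\|u_{k-1}\|^2\le2\|u_k\|^2+2\|d_k\|^2$ for $k=n$ and $k=n+1$, we get
\begin{align}
s_n&\ge(1-q-2\vartheta)\|u_n\|^2+\gamma\|d_n\|^2\ge\gamma\|u_n\|^2,\notag\\
s_n&\le\tfrac32\|u_n\|^2+\|d_n\|^2\le3\|u_{n+1}\|^2+3\Delta_n.\label{upper}
\end{align}

Set $g_n:=Uw_n-w_n-\vartheta_nd_n+(1-2\kappa)e_n$. The argument of the resolvent in Algorithm \ref{AL2} is $w_n+\vartheta_nd_n-e_n+\sigma_ng_n-\delta_nTw_n$. Hence, as in \eqref{incl},
\begin{equation}\label{incl2}
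b_n:=e_{n+1}-e_n-d_{n+1}+\vartheta_nd_n+\sigma_ng_n\in\delta_nAw_{n+1}.
\end{equation}
We apply monotonicity and expand, using the identities $u_{n+1}=u_n+d_{n+1}$ and $2\langle d_k,u_k\rangle=\|u_k\|^2-\|u_{k-1}\|^2+\|d_k\|^2$:
\begin{align*}
0\le2\langle b_n,u_{n+1}\rangle={}&s_n-s_{n+1}-(\vartheta_{n+1}-\vartheta_n)\|u_n\|^2-(\vartheta-\vartheta_n)\|d_n\|^2\\
&-\tfrac{1-\vartheta}2\Delta_n+2\langle\vartheta_nd_n-e_n,d_{n+1}\rangle+2\sigma_n\langle g_n,u_{n+1}\rangle.
\end{align*}
Since $2\langle\vartheta_nd_n-e_n,d_{n+1}\rangle\le(\vartheta+q)\Delta_n$, it follows that
\begin{equation}\label{desc}
s_{n+1}\le s_n-\gamma\Delta_n+2\sigma_n\langle g_n,u_{n+1}\rangle.
\end{equation}

It remains to bound the last term. We have
\begin{equation}\label{g}
\|g_n-(Uw_{n+1}-w_{n+1})\|\le2\|d_{n+1}\|+\|d_n\|\le3\sqrt{\Delta_n}.
\end{equation}
We use, in turn, \eqref{g} together with the contraction property of $U$, then Young's inequality, then \eqref{upper}:
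\begin{align*}
2\langle g_n,u_{n+1}\rangle
&\le2\langle Up-p,u_{n+1}\rangle-8\mu\|u_{n+1}\|^2+6\sqrt{\Delta_n}\,\|u_{n+1}\|\\
&\le2\mu\langle v-p,u_{n+1}\rangle-4\mu\|u_{n+1}\|^2+\tfrac9{4\mu}\Delta_n\\
&\le\mu\big(\|v-p\|^2-\|v-w_{n+1}\|^2\big)-\mu s_n+\big(3\mu+\tfrac9{4\mu}\big)\Delta_n.
\end{align*}
Substituting this into \eqref{desc} gives \eqref{key2} as soon as $\sigma_n(3\mu+\frac9{4\mu})\le\frac\gamma2$.
\end{proof}

\begin{theorem}\label{THM2}
Suppose that Assumption \ref{AS1} holds, $\sigma_n\to0$ and $\sum_{n=1}^\infty\sigma_n=\infty$. Then the sequence $\{w_n\}$ of Algorithm \ref{AL2} converges strongly to the unique point $p$ with $p=P_ZUp$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and suppose that $s_{n+1}-\varepsilon>(1-\mu\sigma_n)(s_n-\varepsilon)$ infinitely often. By \eqref{key2}, infinitely many $n$ satisfy
\[
\|v-w_{n+1}\|^2+\frac{\gamma\Delta_n}{2\mu\sigma_n}<\|v-p\|^2-\varepsilon.
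\]
Along these indices, $w_{n+1}$ is bounded and $\Delta_n\to0$. Thus $g_n$ is bounded by \eqref{g}, and $b_n\to0$ by \eqref{q} and \eqref{incl2}. By Lemma \ref{closed}, a weak subsequential limit of these $w_{n+1}$ belongs to $Z$. It is strictly closer to $v$ than $p=P_Zv$, which is impossible.

Hence $s_{n+1}-\varepsilon\le(1-\mu\sigma_n)(s_n-\varepsilon)$ for all large $n$, and $\sum\mu\sigma_n=\infty$ gives $\limsup s_n\le\varepsilon$. Since $\varepsilon$ is arbitrary and $\gamma\|w_n-p\|^2\le s_n$ for large $n$, we conclude that $w_n\to p$.
\end{proof}

\begin{remark}
Theorem \ref{THM2} contains Theorems 4.3, 4.6, 5.3 and 5.5 of \cite{IRST}. There the contraction constant is less than $\frac12$, and the inertial parameter satisfies $\vartheta<\min\{\bar\beta/2,(1-2\bar r)/4\}$, which implies $2\bar r+3\vartheta<1$. The analogous condition $2\bar\delta\mathsf L+3\vartheta<1$ is already known for weak convergence \cite[Corollary 5.1]{MBG}. For a fixed anchor and constant step size and inertia, it also appears in \cite{Tran}.
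\end{remark}

\section{Conclusion and future research}\label{Se5}

\noindent The main theorem of \cite{IRST} follows from the single inequality \eqref{key} and the fact that no solution is closer to the anchor than its projection. The inertial and viscosity theorems follow from the analogous inequality \eqref{key2}. Weak compactness is used only to show that \eqref{bad}, or its counterpart in Section \ref{Se4}, holds finitely often. A natural next step is to estimate the last such index under an error bound for $S+T$, with a view to convergence rates for the self-adaptive method.

\end{document}
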